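# Optimal Cramér–Wold Exponents for Zolotarev Distances between Log-Concave Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** For log-concave measures on $\mathbb R^d$, $d\ge2$, with bounded second moments, we find the optimal power in the comparison of the Zolotarev distance of integer order $p\ge1$ with the largest such distance between one dimensional projections. Constants may depend on $p$ and $d$. The power is $\frac{2p+4}{2p+d+4}$ for $d<p+2$ and $\frac{2p+2}{2p+d+1}$ for $d>p+2$. For $d=p+2$, every power below $2/3$ is admissible, but $2/3$ is not.

## 1. Introduction

A probability measure $\mu$ on $\mathbb R^d$ is determined by its images $\mu_\theta$ under the maps $x\to\langle x,\theta\rangle$, $|\theta|=1$. Quantitative forms of this theorem of Cramér and Wold go back at least to Hahn and Quinto [H-Q]. We consider them for the Zolotarev distances
$$
\zeta_p(\mu,\nu)=\sup\Big|\int u\,d\mu-\int u\,d\nu\Big|.
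$$
Here $p\ge1$ is an integer, and $u$ runs over all smooth functions whose partial derivatives of order $p$ take values in $[-1,1]$. In particular, $\zeta_1$ is equivalent to the Kantorovich distance $W_1$. Put
$$
M=M_p(\mu,\nu)=\sup_{|\theta|=1}\zeta_p(\mu_\theta,\nu_\theta).
$$
Bobkov and Götze proved the following, first for $p=1$ in [B-G1] and then in general in [B-G2].

**Theorem 1.1** ([B-G2]). *If the absolute moments of order $q>p$ of $\mu$ and $\nu$ are at most $1$, then, with an absolute constant $c$,*
$$
\zeta_p(\mu,\nu)\le (cd)^p\,M^{\beta_0},\qquad \beta_0=\frac{2}{2+\frac{dq}{p(q-p)}}.
$$

For measures on the unit ball the exponent becomes $\frac{2p}{2p+d}$. When $p=1$, Niles-Weed and Shkrob [NW-S] showed that this value cannot be increased. Zighem [Zi] gave another example and found the optimal exponents for all transport distances of finite order on a ball. For $W_1$ with an average over $\theta$ in place of the supremum, see [C-F-M-W].

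The extremal measures in [NW-S] and [Zi] are singular or have strongly oscillating densities. One may therefore ask how far Theorem 1.1 can be improved for log-concave measures, that is, measures with a log-concave density on some affine subspace. On this class many probability metrics are known to be comparable, cf. [M-M]. The answer involves two exponents,
$$
\beta_1=\frac{2p+4}{2p+d+4},\qquad \beta_2=\frac{2p+2}{2p+d+1},\qquad \beta=\min(\beta_1,\beta_2). \tag{1.1}
$$
Both exceed $\frac{2p}{2p+d}$. The first is the smaller one for $d<p+2$ and the second for $d>p+2$. Both equal $2/3$ for $d=p+2$.

Throughout, $d\ge2$, and $c,C$ denote positive constants depending on $p$ and $d$. We do not track this dependence. A measure is isotropic if it has mean zero and identity covariance, and $\gamma$ is the standard Gaussian measure. Our main result consists of three examples.

**Theorem 1.2.** *For each of the following assertions there is a sequence of pairs $(\mu,\nu)$ of isotropic log-concave measures on $\mathbb R^d$ which satisfy it, and along which $M$ is positive and tends to zero.*

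a) *$\nu=\gamma$, and $\zeta_p(\mu,\nu)\ge cM^{\beta_1}$.*

b) *$\mu$ and $\nu$ are rotationally invariant and supported on a fixed ball, and $\zeta_p(\mu,\nu)\ge cM^{\beta_2}$.*

c) *(For $d=p+2$.) $\mu$ and $\nu$ are supported on a fixed ball, and*
$$
\zeta_p(\mu,\nu)\ge c\,M^{2/3}\log^{1/3}(1/M).
$$

No pair of log-concave measures gives a worse power, even if the measures are allowed to degenerate.

**Theorem 1.3.** *Let $\mu$ and $\nu$ be log-concave, with second absolute moments at most $b^2$ and with $0<M<\infty$. If $d\ne p+2$, then*
$$
\zeta_p(\mu,\nu)\le C\,b^{p(1-\beta)}M^\beta. \tag{1.2}
$$
*If $d=p+2$, the same holds with the additional factor $\log(e+b^p/M)$.*

Thus $\beta$ is the supremum of the admissible exponents, and it is attained if and only if $d\neq p+2$. For $W_1$, the general exponent $\frac2{d+2}$ is replaced by $\frac34$ in the plane and by $\frac4{d+3}$ for $d\ge4$, while in $\mathbb R^3$ the power $\frac23$ just fails. The exact power of the logarithm in the critical dimension lies between $1/3$ and $1$, and is not determined here.

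The change of regime disappears in normal approximation, where example a) is extremal in every dimension.

**Theorem 1.4.** *If $\mu$ is isotropic and log-concave, then $\zeta_p(\mu,\gamma)\le C\,M_p(\mu,\gamma)^{\beta_1}$.*

The arguments also cover the total variation distance, which corresponds to $p=0$. For general compactly supported measures no estimate of the following kind is possible, by an example of Zaitsev [Za].

**Theorem 1.5.** *For distinct log-concave $\mu$ and $\nu$, put $\eta=\sup_{|\theta|=1}\|\mu_\theta-\nu_\theta\|_{\rm TV}$. If $d\ge3$, then*
$$
\|\mu-\nu\|_{\rm TV}\le C\,\eta^{2/(d+1)}.
$$
*If $d=2$, this holds with the additional factor $\log(e+1/\eta)$. The exponent cannot be increased for any $d\geq2$.*

Example a) perturbs a density in the interior of its support, and b) perturbs it near a curved boundary. A similar competition is known in log-concave density estimation from the work of Kim and Samworth [K-S]. In c) we perturb many intermediate layers at once, in such a way that each direction $\theta$ essentially detects at most one of them. The phase function used in a) and c) is adapted from [Zi]. The upper bounds combine smoothing and the Plancherel theorem, as in [B-G1] and [B-G2], with a weak $L^{1/2}$ estimate for second derivatives of log-concave densities.

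*Contents:*

1. Introduction.
2. Semi-norms and Gaussian smoothing.
3. Second derivatives of log-concave densities.
4. Oscillating functions with small projections.
5. Proof of Theorem 1.2, parts a) and b).
6. Proof of Theorem 1.2, part c).
7. Proof of Theorems 1.3 and 1.5.
8. Proof of Theorem 1.4.

## 2. Semi-Norms and Gaussian Smoothing

For a signed measure $\lambda$, write $\|\lambda\|_{\zeta_p}=\sup|\int u\,d\lambda|$, with $u$ as above, and $\widehat\lambda(\xi)=\int e^{i\langle\xi,x\rangle}d\lambda(x)$. Integrable functions are identified with signed measures. The projection $\lambda_\xi$ is defined for all $\xi\ne0$, and $\|\lambda_{r\theta}\|_{\zeta_p}=|r|^p\|\lambda_\theta\|_{\zeta_p}$.

The semi-norm is translation invariant and does not increase under convolution with a probability measure. An affine map whose linear part and its inverse have bounded norms changes $\zeta_p$ and $M_p$ by bounded factors.

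If $G$ is smooth and compactly supported, then $\Delta^mG$ has zero moments up to order $2m-1$. Its projection along a unit vector is $G_\theta^{(2m)}$. Integration by parts therefore gives
$$
\|(\Delta^mG)_\theta\|_{\zeta_p}\le\|G_\theta^{(2m-p)}\|_1,\qquad 2m\ge p,\ \ |\theta|=1. \tag{2.1}
$$
Testing projections against sines and cosines gives ([B-G2], Lemma 6.2)
$$
|\widehat\mu(\xi)-\widehat\nu(\xi)|\le 2M|\xi|^p. \tag{2.2}
$$

We use the following standard facts, cf. [B-G-V-V], [K-S], [L-V].

- Log-concavity is preserved by affine images and convolutions.
- Each absolute moment of a log-concave measure is bounded in terms of the second one.
- An isotropic log-concave density satisfies $f(x)\le Ce^{-c|x|}$. On the line it also satisfies $f\le1$.

If $M<\infty$, the mixed moments of $\mu$ and $\nu$ agree up to order $p-1$. After subtracting a Taylor polynomial, the test functions may then be assumed to satisfy $|u(x)|\le C|x|^p$. In particular, $\zeta_p\le C$ for log-concave measures with second moments at most $d$. So the upper bounds need to be proved for small $M$ only.

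Let $\varphi_t$ be the density of $N(0,t^2I)$, and put $P_t\lambda=\lambda*\varphi_t$. Since $\partial_sP_s=s\Delta P_s$,
$$
\|P_t\lambda\|_1\le\|P_1\lambda\|_1+\int_t^1 s\,\|\Delta P_s\lambda\|_1\,ds,\qquad 0<t\le1. \tag{2.3}
$$
From now on, fix $\alpha=\alpha(p,d)$ with $\max(2/3,\beta_1)<\alpha<1$, and put $A=p+2+d/2$. Thus $\beta_1=(p+2)/A$.

The next lemma is a standard estimate of Besov type. For its analogue for transport distances, see [Zi], Theorem 1.3.

**Lemma 2.1.** *Let $\mu,\nu$ be log-concave with second moments at most $d$, and let $0<M\le1$. Then $\lambda=\mu-\nu$ satisfies*
$$
\|\lambda\|_{\zeta_p}\le CM^\alpha+C\int_0^1t^{p-1}\|P_t\lambda\|_1\,dt.
$$

**Proof.** The operator $Q_t=\sum_{k=0}^{p-1}\frac1{k!}(-t^2\Delta/2)^kP_t$ is the convolution with a dilate of a fixed Schwartz function of integral one. It satisfies $\partial_tQ_t=c_p\,t^{2p-1}\Delta^pP_t$ with a real constant $c_p$. Hence, for a test function with $|u(x)|\le C|x|^p$,
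$$
\int u\,d\lambda=\int u\,Q_1\lambda\,dx-c_p\int_0^1t^{2p-1}\int\big(\Delta^pP_{t/\sqrt2}\,u\big)\big(P_{t/\sqrt2}\,\lambda\big)\,dx\,dt.
$$
Placing $p$ derivatives on $u$ and $p$ on the kernel, we get $|\Delta^pP_{t/\sqrt2}\,u|\le Ct^{-p}$. This bounds the second term.

By (2.2) and the Plancherel theorem, $\|Q_1\lambda\|_2\le CM$. Also $\int|x|^n|Q_1\lambda|\,dx\le C_n$ for every $n$. For $n>p$, the first term is therefore at most $CR^{p+d/2}M+C_nR^{p-n}$ for any $R\ge1$. Choose $R^{p+d/2}=M^{\alpha-1}$ and take $n$ large. $\square$

## 3. Second Derivatives of Log-Concave Densities

A log-concave density may drop sharply near the boundary of its support, so its second derivatives admit no uniform bound in $L^1$. The following substitute holds.

**Lemma 3.1.** *Let $f=e^{-V}\le\ell$ on an interval $J\subset\mathbb R$, where $V$ is convex and $C^2$-smooth. Then*
$$
{\rm mes}\{x\in J:|f''(x)|>a\}\le 8\sqrt{\ell/a},\qquad a>0.
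$$

**Proof.** The function $f''=fV'^2-fV''$ is a difference of two non-negative terms. As $\sqrt f$ is unimodal, its total variation is at most $2\sqrt\ell$. Hence the set
$$
E=\{fV'^2>a\}=\{|(\sqrt f)'|>\sqrt a/2\}
$$
has measure at most $4\sqrt{\ell/a}$. Outside $E$ we have $f\le\min(\ell,a/V'^2)$. The monotone substitution $y=V'(x)$ gives
$$
\int_{J\setminus E}fV''\,dx\le\int_{-\infty}^\infty\min(\ell,a/y^2)\,dy=4\sqrt{a\ell}.
$$
It remains to apply Chebyshev's inequality. $\square$

Introduce the function
$$
\Phi(s,y)=\min\{1/s,\ y^{2/3},\ y^\alpha\}.
$$

**Lemma 3.2.** *Let $f,g$ be log-concave densities on $\mathbb R^d$ bounded by $Ce^{-c|x|}$, and let $h=f-g$. Then, for $0<s\le1$,*
$$
\|\Delta P_sh\|_1\le C\,\Phi\big(s,\|\Delta P_sh\|_2\big),\qquad \|P_1h\|_1\le C\,\|P_1h\|_2^\alpha.
$$

**Proof.** The functions $P_sf$ and $P_sg$ are positive, smooth and log-concave. They are bounded by $Ce^{-c|x|}$ uniformly in $s$.

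Consider the line through $x'\in e_i^\perp$ parallel to the basis vector $e_i$. Its part outside the ball of radius $R\geq0$ consists of at most two intervals, on which both functions are at most $Ce^{-c(R+|x'|)}$. Apply Lemma 3.1 there, integrate over $x'$ and sum over $i$. For $H=\Delta P_sh$ this gives
$$
{\rm mes}\{|H|>a\}\le CR^d+Ca^{-1/2}e^{-cR}.
$$
Take $R=0$ for $a\ge1$, and let $R$ be a large multiple of $\log(1/a)$ for $a<1$. We obtain
$$
{\rm mes}\{|H|>a\}\le C_q\,a^{-q},\qquad a>0,\ \ 0<q\le1/2. \tag{3.1}
$$

Since $|H|\le Cs^{-2}$, integrating (3.1) with $q=1/2$ yields $\|H\|_1\le C/s$. Splitting the integral at the level $a$ also gives
$$
\|H\|_1\le 2C_q\,a^{1-q}+a^{-1}\|H\|_2^2.
$$
With $a=\|H\|_2^{2/(2-q)}$, the right-hand side is a multiple of $\|H\|_2^{(2-2q)/(2-q)}$. This exponent takes every value in $[2/3,1)$, which proves the first claim. The second follows in the same way, since $P_1h$ satisfies (3.1) by its exponential bound. $\square$

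**Proposition 3.3.** *Let $f,g$ be log-concave densities, with $f$ isotropic and $\sup|\widehat f-\widehat g|\le\eta$. Then, for $0<t\le1$,*
$$
\|P_t(f-g)\|_1\le C\eta^\alpha+C\int_t^1s\,\Phi\big(s,\eta s^{-2-d/2}\big)\,ds.
$$

**Proof.** We may assume that $\eta\le1/4$. Let the projection $g_\theta$, $|\theta|=1$, have mean $a$ and variance $\sigma^2$. Taylor's formula, together with the fact that $g_\theta$ is unimodal and bounded by $1/\sigma$, gives
$$
|\widehat g(r\theta)-e^{iar}|\le\frac{\sigma^2r^2}2,\qquad|\widehat g(r\theta)|\le\frac2{\sigma|r|}.
$$
The same holds for $f$ with $a=0$ and $\sigma=1$. Comparing the two transforms at $r=1$ gives $\sigma\le8$, and comparing them at $r=8$ gives $\sigma\ge1/8$. It follows that $|e^{iar}-1|\le\frac14+33r^2$ for all $r$, which forces $|a|\le14$.

Consequently $g(x)\le Ce^{-c|x|}$, and Lemma 3.2 applies. By the Plancherel theorem, $\|\Delta P_s(f-g)\|_2\le C\eta s^{-2-d/2}$ and $\|P_1(f-g)\|_2\le C\eta$. Now use (2.3). $\square$

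The exponents (1.1) come from the following computation, which is also valid for $p=0$.

**Lemma 3.4.** *Let $0<M\le1$. If $d\neq p+2$, then*
$$
\int_0^1s^{p+1}\Phi(s,Ms^{-A})\,ds\le CM^\beta.
$$
*If $d=p+2$, this holds with the additional factor $\log(e+1/M)$. In all cases, the integral over $(M^{1/A},1)$ is at most $CM^{\beta_1}$.*

**Proof.** Put $s_1=M^{1/A}$ and $s_2=M^{1/(A-3/2)}\le s_1$. Then $s_1^{p+2}=M^{\beta_1}$ and $s_2^{p+1}=M^{\beta_2}$.

On $(0,s_2)$, the first term in $\Phi$ gives a contribution of at most $M^{\beta_2}$. On $(s_1,1)$, the third term gives at most $CM^{\beta_1}$, because $\alpha A>p+2$. On $(s_2,s_1)$, the second term gives
$$
\int_{s_2}^{s_1}M^{2/3}s^{(p+2-d)/3}\,\frac{ds}s.
$$
The function $M^{2/3}s^{(p+2-d)/3}$ equals $M^{\beta_i}$ at $s=s_i$, and it is constant exactly when $d=p+2$. The claim follows. $\square$

## 4. Oscillating Functions with Small Projections

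Let $B=\{|x|\le1/4\}$ and $m=p+d$. For $0<\kappa\le1$, define on $B$
$$
\Psi(x)=\frac{x_d}r+\frac1{2r^2}\sum_{j=1}^{d-2}\kappa_jx_j^2,\qquad r=1+x_{d-1},
$$
where $\kappa_1=\kappa$ and $\kappa_j=1$ for $j\ge2$. If $d=2$, the sum is empty and we take $\kappa=1$. The function $\Psi$ is homogeneous of degree zero in $x+e_{d-1}$.

For $\kappa=1$ this is, up to a sign and a choice of coordinates, the phase of [Zi], Section 4.1. We introduce $\kappa$ in order to confine the large projections to a narrow set of directions, at the cost of only a factor $\kappa^{-1/2}$.

Fix a smooth real function $a_0\not\equiv0$ supported inside $B$, and put
$$
H=H_{L,\kappa}=L^{-2m}\Delta^m\big(a_0\cos(L\Psi)\big).
$$

**Lemma 4.1.** *Let $L$ be sufficiently large and $L^{-1/4}\le\kappa\le1$. The following hold with constants independent of $L$ and $\kappa$.*

1) *$H$ is supported inside $B$ and has zero moments up to order $2m-1$. Its derivatives of order $k\le p+2$ are bounded by $CL^k$, and $\int H^2\,dx\ge c$.*

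2) *For every unit vector $\theta$, $\ \|H_\theta\|_{\zeta_p}\le C\kappa^{-1/2}L^{-p-d/2}$.*

3) *If $d\ge3$, there is $C_0$ such that $\|H_\theta\|_{\zeta_p}\le C_nL^{-n}$ for every $n\geq1$ and every unit vector $\theta$ outside the cone*
$$
\Gamma=\{\xi:\ |\xi_1|\le4\kappa|\xi_d|,\ \ |\xi|\le C_0|\xi_d|\}.
$$

**Proof.** In 1), only the last claim needs an argument. We have
$$
H=(-1)^ma_0|\nabla\Psi|^{2m}\cos(L\Psi)+O(1/L),\qquad \partial_d\Psi=1/r\ge4/5.
$$
Integration by parts in $x_d$ shows that $\int a_0^2\cos^2(L\Psi)\,dx=\frac12\int a_0^2\,dx+O(1/L)$, and the claim follows.

Call a smooth complex function $a$ an amplitude if it is supported inside $B$ and each of its derivatives is bounded uniformly in $L$ and $\kappa$. Put
$$
J_a(\xi)=\int a(x)\,e^{i\phi(x)}\,dx,\qquad\phi(x)=L\Psi(x)+\langle\xi,x+e_{d-1}\rangle.
$$

*Step 1.* We show that
$$
|J_a(\xi)|\le C\kappa^{-1/2}L^{-d/2},\qquad\xi\in\mathbb R^d. \tag{4.1}
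$$
In the variables $r$ and $y_j=x_j/r$, $j\ne d-1$, the phase becomes
$$
\phi=r\xi_{d-1}+(L+r\xi_d)\,y_d+\sum_{j=1}^{d-2}\Big(\frac{L\kappa_j}2\,y_j^2+r\xi_jy_j\Big).
$$
Fix $r$ and integrate over $y_d$. The new amplitude has the form $(1+|L+r\xi_d|)^{-2}\chi(y_1,\dots,y_{d-2})$, where $\chi$ has uniformly bounded support and derivatives. In particular, $\|\widehat\chi\|_1\le C$.

The Fourier transform of $e^{iby^2/2}$, $b>0$, has constant modulus $(2\pi/b)^{1/2}$. By Parseval's identity, the integration over $y_1,\dots,y_{d-2}$ thus contributes at most $C\prod_j(L\kappa_j)^{-1/2}$. Finally,
$$
\int_{3/4}^{5/4}(1+|L+r\xi_d|)^{-2}\,dr\le C/L,
$$
as one sees by treating $|\xi_d|\le L/2$ and $|\xi_d|>L/2$ separately. This proves (4.1).

*Step 2.* We show that, for $d\ge3$,
$$
|J_a(\xi)|\le C_nL^{-n},\qquad\xi\notin\Gamma. \tag{4.2}
$$
On $B$ we have $|\partial_1\Psi|\le\kappa/2$. If $|\nabla\phi|\le\kappa L/2$ at some point of $B$, then $|\xi_d|\ge L/4$, $|\xi_1|\le\kappa L$ and $|\xi|\le CL$. In that case $\xi\in\Gamma$ for a suitable $C_0$.

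So for $\xi\notin\Gamma$ we have $|\nabla\phi|>\kappa L/2$ on $B$, while the higher derivatives of $\phi$ are $O(L)$. The derivatives of order $k$ of the field $\nabla\phi/|\nabla\phi|^2$ are then bounded by $C_k(\kappa L)^{-1}\kappa^{-k}$. Integrating by parts $2n$ times along this field gives $|J_a|\le C_n(\kappa^2L)^{-2n}\le C_nL^{-n}$.

*Step 3.* Integration by parts yields two identities, the second of which uses $\langle x+e_{d-1},\nabla\Psi\rangle=0$:
$$
(1+|\xi|^2/L^2)\,J_a(\xi)=J_{a_1}(\xi),\qquad \rho\,\frac{d}{d\rho}J_a(\rho\theta)=-J_{a_2}(\rho\theta). \tag{4.3}
$$
Here $a_1=e^{-iL\Psi}(1-L^{-2}\Delta)(ae^{iL\Psi})$ and $a_2={\rm div}\big(a(x)(x+e_{d-1})\big)$ are again amplitudes.

Fix a unit vector $\theta$. Let $E=\kappa^{-1/2}L^{-d/2}$ in case 2), and $E=L^{-n}$ in case 3). Put $G=a_0e^{iL\Psi}$ and $w=L^{-2m}G_\theta^{(2m-p)}$, so that $\|H_\theta\|_{\zeta_p}\le\|w\|_1$ by (2.1). Up to a constant of modulus one, the function
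$$
\psi(\sigma)=L^{-p}\sigma^{2m-p}J_{a_0}(L\sigma\theta)
$$
is the Fourier transform of a translate of $L^{-1}w(\cdot/L)$. Since $2m-p\ge1$, repeated use of (4.3) together with (4.1) or (4.2) gives
$$
|\psi(\sigma)|+|\psi'(\sigma)|\le CL^{-p}E\,(1+\sigma^2)^{-1}.
$$
By Cauchy's inequality and the Plancherel theorem, $\|w\|_1\le C(\|\psi\|_2+\|\psi'\|_2)\le CL^{-p}E$. $\square$

## 5. Proof of Theorem 1.2, Parts a) and b)

In all the examples $\mu\ne\nu$, so that $M>0$ by (2.2).

**Part a).** Let $H=H_{L,1}$, and let $\mu$ have density $\varphi_1+\varepsilon L^{-2}H$. The perturbation is supported in $B$ and has $C^2$-norm at most $C\varepsilon$. For a small fixed $\varepsilon>0$, this is therefore a positive log-concave density. It is isotropic, because the moments of $H$ up to order two vanish.

Using the test function $u=cL^{-p}H$ and Lemma 4.1, we get
$$
\zeta_p(\mu,\gamma)\ge cL^{-p-2},\qquad M\le CL^{-p-2-d/2}.
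$$
It remains to let $L\to\infty$. $\square$

**Part b).** This argument is also valid for $p=0$. Take a smooth $\chi\not\equiv0$ with compact support in $(-1,1)$. For large $N$, put
$$
z=N(|x|^2-1),\qquad G(x)=\chi(z),\qquad H=N^{-2m}\Delta^mG,\qquad m=p+d.
$$
On functions of $z$, the operator $N^{-2}\Delta$ acts as $4(1+z/N)\,\partial_z^2+(2d/N)\,\partial_z$. Hence $H=\chi_N(z)$, where $\chi_N$ is supported in $(-1,1)$ and converges to $4^m\chi^{(2m)}$ with all derivatives. In particular, $\int H^2\,dx\ge c/N$, and $cN^{-p}H$ is an admissible test function. Thus
$$
\|H\|_{\zeta_p}\ge cN^{-p-1}. \tag{5.1}
$$

The projections of $G$ are given by
$$
G_\theta(t)=N^{-\frac{d-1}2}\,\Theta\big(N(t^2-1)\big),\qquad\Theta(z)=\int_{\mathbb R^{d-1}}\chi(z+|y|^2)\,dy.
$$
The function $\Theta$ is smooth and vanishes for $z\ge1$. For $z\le-2$ it is a multiple of $\int\chi(v)(v-z)^{(d-3)/2}dv$. Therefore
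$$
|\Theta^{(j)}(z)|\le C_j(1+|z|)^{\frac{d-3}2-j}.
$$
On the support of $G_\theta$ we have $1+N|t^2-1|\le2N$. For $k=2m-p\geq 2d$, the chain rule then gives
$$
|G_\theta^{(k)}(t)|\le CN^{k-\frac{d-1}2}\big(1+N|t^2-1|\big)^{\frac{d-3}2-k}.
$$
The last factor has integral at most $C/N$. By (2.1),
$$
\|H_\theta\|_{\zeta_p}\le CN^{-p-\frac{d+1}2}. \tag{5.2}
$$

Now let $F(z)=(1-e^{z-2})^+$. For a small fixed $\varepsilon>0$, both $F$ and $F+\varepsilon\chi_N$ are positive, decreasing and concave on $(-\infty,2)$. Since $z$ is a convex function of $x$, they define concave functions on the ball $|x|^2<1+2/N$, with equal moments up to order two.

Normalize these functions to probability densities. As $N\to\infty$, the function $F(z(x))$ converges boundedly and almost everywhere to the indicator of the unit ball. So the normalizing constant, and the common dilation that makes both measures isotropic, have finite positive limits. The claim now follows from (5.1) and (5.2). $\square$

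## 6. Proof of Theorem 1.2, Part c)

Here $d=p+2\ge3$. For a large integer $K$ and $j=1,\dots,K$, put
$$
\delta_j=2^{-j},\qquad\tau=2^{-3dK},\qquad\kappa=\frac1{64K},
$$
and define $L_j$ by
$$
\delta_j^{2d-2}L_j^{-d}=\tau. \tag{6.1}
$$
Then $L_j\ge2^K$, so that Lemma 4.1 applies to $H^j=H_{L_j,\kappa}$.

*Step 1: choice of directions.* We construct $\delta_j$-separated sets $D_j\subset[0,1]$, each with at least $1/(4\delta_j)$ points, such that all the intervals
$$
[t-4\kappa\delta_j,\ t+4\kappa\delta_j],\qquad t\in D_j,\ \ 1\le j\le K, \tag{6.2}
$$
are disjoint.

Suppose that $D_i$ has been chosen for $i<j$. Each $D_i$ has at most $2/\delta_i$ points. So the intervals already chosen, doubled about their centres, have total length at most $32\kappa K=1/2$. Let $D_j$ be a maximal $\delta_j$-separated subset of the rest of $[0,1]$. It has the required properties.

Put
$$
E_j=D_j\times\big(\delta_j\mathbb Z\cap[0,1]\big)^{d-2}\subset\mathbb R^{d-1}.
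$$
This set is $\delta_j$-separated, and its cardinality lies between $c\delta_j^{1-d}$ and $C\delta_j^{1-d}$.

*Step 2: the densities.* Write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$, and let
$$
\varrho(x)=z-\tfrac12|y|^2,\qquad\Omega=\{x:\varrho(x)>0,\ z<d\}.
$$
For $v\in E_j$, consider the usual rescaling of a cap of the paraboloid,
$$
T_{j,v}(y,z)=\Big(v+\delta_jy,\ \ \tfrac12|v|^2+\delta_j\langle v,y\rangle+\delta_j^2(1+z)\Big).
$$
Its Jacobian is $\delta_j^{d+1}$, the linear part of its inverse has norm at most $C\delta_j^{-2}$, and
$$
\varrho(T_{j,v}\,x)=\delta_j^2\,(1+\varrho(x)). \tag{6.3}
$$

The cells $T_{j,v}(B)$ lie in $\Omega$ and are pairwise disjoint. For different $j$ this follows from (6.3), since $\frac12<1+\varrho<2$ on $B$. For equal $j$ it follows from the separation of $E_j$. Define
$$
f=\Big(1+\frac{\log\varrho}{8K}\Big)^+1_\Omega,\qquad h=\frac1K\sum_{j=1}^KL_j^{-2}\sum_{v\in E_j}H^j\circ T_{j,v}^{-1}.
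$$
The function $f$ is concave on the open convex set $\{f>0\}$, and $f\ge1/2$ on every cell. By (6.3), on $B$ we have
$$
(f+\varepsilon h)\circ T_{j,v}={\rm const}+\frac1K\Big(\frac18\log(1+\varrho)+\varepsilon L_j^{-2}H^j\Big).
$$
The Hessian of $\log(1+\varrho)$ is negative definite on $B$, and $L_j^{-2}H^j$ is bounded in $C^2$. So, for a small $\varepsilon>0$ independent of $K$, the function $f+\varepsilon h$ is also positive and concave on $\{f>0\}$.

The functions $f$ and $f+\varepsilon h$ have equal moments up to order two, and $f\to1_\Omega$ boundedly as $K\to\infty$. A common normalization and a common affine map turn them into isotropic log-concave measures $\nu$ and $\mu$. This changes all distances by bounded factors, so it is enough to estimate the semi-norms of $h$ and $h_\theta$.

*Step 3: the distance.* As the cells are disjoint,
$$
u=c\sum_{j=1}^K(\delta_j^2/L_j)^p\sum_{v\in E_j}H^j\circ T_{j,v}^{-1}
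$$
is an admissible test function. Using $p=d-2$ and (6.1), we get
$$
\|h\|_{\zeta_p}\ge\int uh\,dx\ge\frac cK\sum_{j=1}^K\delta_j^{1-d}\,\delta_j^{d+1}\,\delta_j^{2p}\,L_j^{-p-2}=c\tau. \tag{6.4}
$$

*Step 4: the projections.* Fix a unit vector $\theta=(\theta',\theta_d)$. The projection of $H^j\circ T_{j,v}^{-1}$ along $\theta$ is a translate of the measure $\delta_j^{d+1}(H^j)_\xi$, where
$$
\xi=\big(\delta_j(\theta'+\theta_dv),\ \delta_j^2\theta_d\big)\neq0.
$$
If $\xi\in\Gamma$, then $\theta_d\ne0$ and
$$
|v_1+\theta_1/\theta_d|\le4\kappa\delta_j,\qquad|v+\theta'/\theta_d|\le C_0\delta_j,\qquad|\xi|\le C_0\delta_j^2.
$$
Since the intervals (6.2) are disjoint, the first inequality determines both $j$ and $v_1$. The second then leaves a bounded number of points $v$. By Lemma 4.1, part 2), each of these cells contributes to $\|h_\theta\|_{\zeta_p}$ at most
$$
\frac CK\,L_j^{-2}\,\delta_j^{d+1+2p}\,\kappa^{-1/2}L_j^{-p-d/2}\le\frac C{\sqrt K}\,\delta_j^{3d-3}L_j^{-3d/2}=\frac{C\tau^{3/2}}{\sqrt K}.
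$$

For all other cells, use $|\xi|\le C$ and part 3) of Lemma 4.1 with $n=5d$. Since $\sum_{j,v}\delta_j^{d+1}\le C$, their total contribution is at most $C\,2^{-5dK}$, which is of smaller order. Thus
$$
M\le CK^{-1/2}\tau^{3/2}.
$$
The function $t^{2/3}\log^{1/3}(1/t)$ is increasing near zero, and $\log(1/\tau)$ is a fixed multiple of $K$. Hence $M^{2/3}\log^{1/3}(1/M)\le C\tau$ for large $K$. Together with (6.4), this completes the proof. $\square$

## 7. Proof of Theorems 1.3 and 1.5

**Proof of Theorem 1.3.** By homogeneity, let $b=1$. As noted in Section 2, we may assume that $M\le1$. Put $\lambda=\mu-\nu$. Since the measures may be nearly degenerate, we normalize them separately at each scale.

Fix $0<t\le1$. The covariance matrix $\Sigma_t$ of $P_t\mu$ satisfies $t^2I\le\Sigma_t\le2I$. Let $S$ be the affine map with linear part $\Sigma_t^{-1/2}$ which makes $P_t\mu$ isotropic. Let $f,g$ be the densities of the images of $P_t\mu$ and $P_t\nu$ under $S$. By (2.2),
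$$
\sup|\widehat f-\widehat g|=\sup_\xi|\widehat\lambda(\xi)|\,e^{-t^2|\xi|^2/2}\le CMt^{-p}.
$$

The measure $P_t(f-g)$ is the image under $S$ of $P_t\lambda*N(0,t^2\Sigma_t)$. On the other hand, $P_{2t}\lambda=P_t\lambda*N(0,3t^2I)$, and $3t^2I\ge t^2\Sigma_t$. Therefore $\|P_{2t}\lambda\|_1\le\|P_t(f-g)\|_1$, and Proposition 3.3 gives
$$
\|P_{2t}\lambda\|_1\le C(Mt^{-p})^\alpha+C\int_t^1s\,\Phi\big(s,Mt^{-p}s^{-2-d/2}\big)\,ds.
$$

Multiply by $t^{p-1}$, integrate over $0<t<1$, and change the order of integration. Each of the three terms in $\Phi(s,y)$ involves a power of $y$ smaller than one, so
$$
\int_0^st^{p-1}\Phi\big(s,Mt^{-p}s^{-2-d/2}\big)\,dt\le Cs^p\,\Phi(s,Ms^{-A}).
$$
By Lemma 2.1, we arrive at
$$
\zeta_p(\mu,\nu)\le CM^\alpha+C\int_0^1s^{p+1}\Phi(s,Ms^{-A})\,ds.
$$
Since $\alpha>\beta$, Lemma 3.4 finishes the proof. $\square$

**Proof of Theorem 1.5.** Take $p=0$ in (1.1) and in the choice of $\alpha$, so that $\beta=\frac2{d+1}$. We may assume that $\eta\le1$. The densities $f,g$ defined above satisfy
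$$
\sup|\widehat f-\widehat g|\le\sup|\widehat\mu-\widehat\nu|\le\eta.
$$
Let the smoothing parameter in Proposition 3.3 tend to zero, and apply Lemma 3.4. This gives the desired bound for $\|f-g\|_1=\|P_t(\mu-\nu)\|_1$, uniformly in $t$. Now let $t\to0$ and use the lower semi-continuity of the total variation norm.

The optimality of the exponent follows from (5.1) and (5.2) with $p=0$. $\square$

## 8. Proof of Theorem 1.4

Let $\lambda=\mu-\gamma$. We may assume that $M$ is positive and sufficiently small. The new ingredient is the estimate
$$
\|\Delta P_s\lambda\|_1\le C\big(1+\sqrt M\,s^{-2}\big),\qquad0<s\le1, \tag{8.1}
$$
which replaces the bound $C/s$ of Lemma 3.2.

Write $F=P_s\mu=e^{-V}$, and recall that $F(x)\le Ce^{-c|x|}$. Since $\int\Delta F\,dx=0$ and $\Delta F\le F|\nabla V|^2$,
$$
\|\Delta F\|_1\le2\int|\nabla V|^2F\,dx.
$$
As $\|\Delta P_s\gamma\|_1\le C$, it is enough to estimate this integral.

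Let $\Lambda(r)$ be the mass of $(r,\infty)$ under $N(0,1+s^2)$. Testing the projections of $P_s\lambda$ against smooth step functions, we get, for all $r$ and $|\theta|=1$,
$$
\Lambda(r+1)-C_1M\le\int_{\langle x,\theta\rangle>r}F\,dx\le\Lambda(r-1)+C_1M. \tag{8.2}
$$
Define $R$ by $\Lambda(R+2)=2C_1M$. For small $M$ we have $R\ge1$.

*Inside the ball of radius $R$.* Let $|y|\le R$, and write $\nabla V(y)=k\theta$ with $k\geq0$ and $|\theta|=1$. By convexity, $F\le Ce^{-k}$ on the half-space $\langle x-y,\theta\rangle>1$. The integral of $F$ over this half-space is thus at most $Ce^{-k/2}\int\sqrt F\,dx\le Ce^{-k/2}$. By (8.2), it is at least $\frac12\Lambda(|y|+2)$. Hence $k\le C(1+|y|^2)$, and
$$
\int_{|x|\le R}|\nabla V|^2F\,dx\le C.
$$

*Outside the ball.* This region is covered by a bounded number of half-spaces $\langle x,\theta\rangle>0.9R$. Since $0.9^2>2/3$, (8.2) gives
$$
\int_{|x|>R}F\,dx\le C\big(\Lambda(0.9R-1)+M\big)\le CM^{2/3}.
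$$
If $X$ and $Z$ are independent with distributions $\mu$ and $\gamma$, then $\nabla V(X+sZ)=s^{-1}\,\mathbb E(Z\,|\,X+sZ)$. By Jensen's inequality, $\int|\nabla V|^8F\,dx\le Cs^{-8}$. Hölder's inequality now yields
$$
\int_{|x|>R}|\nabla V|^2F\,dx\le C\,(M^{2/3})^{3/4}s^{-2}=C\sqrt M\,s^{-2}.
$$
This proves (8.1).

By (2.2) and the Plancherel theorem, $\|P_1\lambda\|_2\le CM$ and $\|\Delta P_s\lambda\|_2\le CMs^{-A}$. Lemma 2.1, (2.3) and Lemma 3.2 therefore give
$$
\zeta_p(\mu,\gamma)\le CM^\alpha+C\int_0^1s^{p+1}\|\Delta P_s\lambda\|_1\,ds.
$$
Put $s_1=M^{1/A}$. By Lemmas 3.2 and 3.4, the integral over $(s_1,1)$ is at most $CM^{\beta_1}$. By (8.1), the integral over $(0,s_1)$ is at most $C(s_1^{p+2}+\sqrt M\,s_1^p)$. Since $A\ge4$, we have $\sqrt M\le s_1^2$, so this is at most $Cs_1^{p+2}=CM^{\beta_1}$ as well. $\square$
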